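\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[boxed,ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\Q}{\mathcal Q}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\prox}{prox}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{The Minimax Stationarity Regret of Time-Varying\\
Nonconvex Composite Optimization in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the smallest stationarity-based regret
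attainable in time-varying nonconvex composite optimization in every dimension $n\ge2$.
The learner sees values and gradients only at the points it plays, and the losses have
gradient variation at most $V$ over $T$ rounds.
For $n\ge3$, the minimax regret is $\sqrt{TV}$.
The online proximal-gradient method is therefore optimal already in $\R^3$, even among
randomized algorithms that observe all derivatives.
By contrast, for the offline problem on a cube, gradient descent is polynomially suboptimal
in every fixed dimension.
For $n=2$, the minimax regret is $T^{4/9}V^{5/9}$.
It is attained, for any convex regularizer in the model, by a new method that maintains a
multiscale estimate of the loss on a grid of lines.
The lower bounds install many hidden channels at once, activate them one at a time at small
amortized variation, and roughen them so that exploration itself incurs regret.
\end{abstract}

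\noindent\textbf{Keywords:} online nonconvex optimization, local regret, minimax rates,
gradient variation, oracle complexity

\section{Introduction}

\subsection{The Time-Varying Model and Its Minimax Regret}

A learner faces composite objectives $F_t=f_t+g$ on $\R^n$, for $t=1,\ldots,T$.
In round $t$ it plays a feasible point $x_t$ and then observes $f_t(x_t)$ and $\nabla f_t(x_t)$.
It knows $g$ and may randomize. The losses are fixed before play begins.
We work in the framework of Hallak \cite{H26}, with the problem constants set to one.
\begin{itemize}
\item The regularizer is $g=g_0+\delta_\C$. The set $\C$ is nonempty, compact and convex,
with diameter at most $1$, and $g_0$ is convex and $1$-Lipschitz on $\C$.
\item On $\C$, each gradient $\nabla f_t$ is $1$-Lipschitz and has norm at most $1$.
\item All the losses vanish at a common point of $\C$, which the learner need not know.
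\end{itemize}
The last condition is the normalization used in \cite[Section~2.3]{H26}.
Without it, an arbitrary constant could be added in each round, and observed values would
be meaningless.

\paragraph{Local regret and variation budget.}
Define the proximal-gradient step and its residual by
\[
\T(x;a):=\prox_{g/2}(x-a/2),\qquad \mathcal P(x;a):=2\bigl(x-\T(x;a)\bigr).
\]
Any other fixed stepsize changes the norm of the residual by at most a constant factor
\cite[Theorem~10.9]{B17}. The local regret and the gradient variation are
\[
\Reg(T):=\sum_{t=1}^T\bigl\|\mathcal P(x_t;\nabla f_t(x_t))\bigr\|,\qquad
\mathcal V(T):=\sum_{t=1}^{T-1}v_t,\qquad
v_t:=\sup_{\C}\|\nabla f_{t+1}-\nabla f_t\|.
\]
The object of study is the minimax regret
\[
\mathcal R_n(T,V):=\sup_g\ \inf_{\text{algorithms}}\ \sup_{\mathcal V(T)\le V}\E\Reg(T),
\qquad 1\le V\le T.
\]

Hallak proved that one proximal-gradient step per round gives regret $O(\sqrt{TV})$.
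He also showed that $O(V)$ is attainable if the learner may make many additional oracle
calls in each round. The question is how much of this gap is forced on a learner with a
single call, and how the answer depends on the dimension.

\subsection{Contribution and Main Results}

We prove that there are absolute constants $c,C,T_0>0$ such that, for $T\ge T_0$ and
$1\le V\le T$,
\begin{align}
c\,\frac{\sqrt{TV}}{\log^3T}&\le\mathcal R_n(T,V)\le C\sqrt{TV}
\qquad\text{for every }n\ge3,\label{eq:main3}\\
c\,\frac{T^{4/9}V^{5/9}}{\log^4T}&\le\mathcal R_2(T,V)\le C\,T^{4/9}V^{5/9}\log^4T.
\label{eq:main2}
\end{align}
The upper bound in \eqref{eq:main3} is from \cite{H26}. The other three bounds are new.
\begin{itemize}
\item \textbf{Optimality from dimension three.}
For $n\ge3$, no algorithm improves on the proximal-gradient method by more than logarithmic
factors. This holds on a box, for $C^\infty$ losses, and even if the learner observes all
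derivatives of $f_t$ at $x_t$ (Theorem~\ref{thm:lower}).
\item \textbf{A faster method in the plane.}
For $n=2$, a new algorithm improves the rate by a polynomial factor
(Theorem~\ref{thm:upper}). Thus three is exactly the critical dimension.
This is the only upper bound here that uses function values.
\item \textbf{The exact planar exponent.}
The planar algorithm is optimal up to logarithmic factors, again against learners that
observe all derivatives (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related Work}

\paragraph{Regret under temporal variation.}
Dynamic regret for convex losses goes back to \cite{Z03}, and minimax rates under a variation
budget were obtained in \cite{BGZ15}.
For nonconvex losses, \cite{HSZ17} introduced a local regret based on window averages, which
\cite{HMC21} extended to composite problems.
The instantaneous, non-squared regret used here is that of \cite{H26}.
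The closest online lower bound is due to Guan, Zhou and Liang \cite{GZL24}, who study the
optimality of online gradient descent for squared gradient norms with one oracle call per
round. Their result is of the dimension-free kind.

\paragraph{Offline complexity of stationarity.}
Gradient descent finds an $\varepsilon$-stationary point with $O(\varepsilon^{-2})$ queries,
which is optimal in high dimension \cite{CDHS20}.
On a cube of fixed dimension the exponent can always be lowered \cite{V93,BM24}.
On the square the complexity is $\varepsilon^{-1/2}$, up to logarithms for randomized methods
\cite{V93,BM24,HZ25}.
Zhou, Liu and Suzuki \cite{ZLS26} recently proved that gradient descent is optimal for
\emph{unconstrained} offline problems when $n\ge7$; see also \cite{FD26}.

\paragraph{Positioning of the present work.}
We borrow several ideas from the offline theory.
Hiding the solution at the end of a path or channel comes from \cite{A83,V93}.
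Multiscale unpredictable paths come from \cite{BPP98,HM98} and were applied to stationarity
in \cite{BM24}. Trapping a descent path by sampling values along lines comes from
\cite{BM24,HZ25}.

Two obstacles prevent the offline lower bounds from giving \eqref{eq:main3}.
First, a narrow channel of unit length and slope $\varepsilon$ has walls of slope about
$\sqrt\varepsilon$. Replacing it consumes $\sqrt\varepsilon$ of the budget, whereas
\eqref{eq:main3} needs a new hard problem for every $\varepsilon$ spent.
Second, regret weighs each query by its gradient norm, so exploring a flat region or a smooth
valley is nearly free.
Sections~\ref{sec:switch} and \ref{sec:rough} remove these obstacles.
On the algorithmic side, the new ingredient is a way to keep the traps up to date without
observing when the losses change.

\subsection{Mathematical Preliminaries and Notation}

The letters $c,C$ denote positive absolute constants that may change from line to line.
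We set $v_t=0$ for $t\ge T$.
The normalization of the losses gives $|f_{t+1}-f_t|\le v_t$ on $\C$.
Every residual has norm at most $2$, and nonexpansivity of the proximal operator gives
\begin{equation}\label{eq:nonexp}
\|\T(x;a)-\T(x';a')\|\le\|x-x'\|+\tfrac12\|a-a'\|.
\end{equation}
The next lemma collects standard estimates, in a form that allows an outdated gradient.
For an exact gradient, $U$ is the forward--backward envelope of \cite{PB13}.

\begin{lemma}[Proximal estimates]\label{lem:prox}
Let $\nabla f$ be $1$-Lipschitz on $\C$ and let $F=f+g$.
For $x\in\C$ and $\|a-\nabla f(x)\|\le\delta$, put
\[
x^+=\T(x;a),\qquad d=\|x^+-x\|,\qquad U=f(x)+\langle a,x^+-x\rangle+g(x^+)+d^2.
\]
Then, for all $z\in\C$ and $\alpha\in[0,1]$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $F(x^+)\le U-\frac12d^2+\delta d$;
\item $F(z)\ge U+\frac12d^2-\frac52\|z-x\|^2-\delta\|z-x\|$;
\item $F(z)\ge F(x^+)-(3d+\delta)\|z-x^+\|-\frac12\|z-x^+\|^2$;
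\item if $\delta=0$, then $F(x+\alpha(x^+-x))\le F(x)-\frac32\alpha d^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m(z)=\langle a,z-x\rangle+g(z)$. By smoothness,
\[
|F(z)-f(x)-m(z)|\le\tfrac12\|z-x\|^2+\delta\|z-x\|,
\]
which gives (a). Since $x^+$ minimizes the strongly convex function $m+\|\cdot-x\|^2$,
\[
m(z)+\|z-x\|^2\ge m(x^+)+d^2+\|z-x^+\|^2.
\]
Together with $\|z-x^+\|^2\ge\frac12d^2-\|z-x\|^2$, this gives (b).
Taking $z=x$ gives $m(x^+)\le m(x)-2d^2$, and (d) follows from the convexity of $m$.
Finally, $2(x-x^+)-a\in\partial g(x^+)$, and the sum of this vector and $\nabla f(x^+)$ has
norm at most $3d+\delta$. This gives (c).
\end{proof}

\section{Lower Bounds on the Local Regret}

In this section $n\in\{2,3\}$ unless stated otherwise, $N$ is a sufficiently large power of
$4$, and $\lambda=\log_2N$. We work on a large cube and rescale at the end.

The hard loss contains $N$ hidden channels, each with width of order $1$, length of order $N$,
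and slope of order $1/N$. At any time, the only nearly stationary points lie at the end of
one active channel. Up to powers of $\lambda$, reaching the end of a channel costs regret $N$,
while activating the next channel costs variation $1/N$ on average.

\subsection{A path that cannot be skipped}

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on
$[1,\infty)$. For $m\in\{2,4,\ldots,N\}$ put $M_m=\lceil c_0m/\lambda\rceil$.
For each dyadic interval $I=[im,(i+1)m]\subseteq[0,N]$, draw $\zeta_I$ independently and
uniformly from $\{0,30,\ldots,30(M_m-1)\}$. Define the random path
\begin{equation}\label{eq:path}
\omega(s):=\sum_I\zeta_I\,\sigma\Bigl(\frac{s-\min I}{|I|}\Bigr).
\end{equation}
There are $\lambda$ lengths, and $\zeta_I\le30c_0|I|/\lambda$.
For a small constant $c_0$ we therefore have $|\omega'|\le1/100$ and
$|\omega''|,|\omega'''|\le C$.

A \emph{test} is a pair $(k,y)$ with $k\in\{0,\ldots,N\}$ and $y\in\R$; we call $k$ its position.
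It is a \emph{hit} if $|\omega(k)-y|\le10$, in which case it reveals $\omega$ on $(-\infty,k+3]$.
Otherwise it reveals only that it missed.

\begin{lemma}[Search lower bound]\label{lem:search}
Suppose a deterministic adaptive procedure makes $q$ tests, where $q$ may depend on the
answers, and obtains a hit at a position $k\ge N/2$ with probability $p$.
Then $\E q\ge cp^2N/\lambda^3$.
\end{lemma}

\begin{proof}
The \emph{window} of a dyadic interval $I$ of length $m$ is $[\max I,\max I+8m]$.
Call $I$ \emph{skipped} if the first hit at a position greater than $\min I-3$ exists and lies
in this window. Let $p_I$ be the probability of this event, and let $q_I$ count the tests in
the window.

Fix all the variables except $\zeta_I$.
The runs for two values of $\zeta_I$ agree until one of them has a hit beyond $\min I-3$.
A given test in the window is a hit for at most one value, because the values are $30$ apart.
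Suppose that $J$ values cause $I$ to be skipped. Their skipping hits then occur at distinct
times, and the run with the $i$th earliest of these hits makes at least $i$ tests in the window.
The conditional mean of $q_I$ is thus at least $J^2/(2M_m)$, while the conditional probability
of skipping is $J/M_m$. Jensen's inequality gives $\E q_I\ge M_mp_I^2/2$.

Each test lies in at most nine windows of intervals of length $m$. By Cauchy--Schwarz,
\begin{equation}\label{eq:skip}
\sum_{|I|=m}mp_I\le\sqrt{Nm}\,\sqrt{18\,\E q/M_m}\le C\sqrt{\lambda N\,\E q}.
\end{equation}
Now put $k_0=0$, and let $k_1<k_2<\cdots$ be the successive positive records among the
positions of hits. Gaps $k_{i+1}-k_i<8$ have total length at most $8q$.
If a gap has length in $[4m,8m)$ with $m\ge2$ dyadic, then $[k_i+3,k_{i+1}]$ contains a dyadic
interval of length $m$, and that interval is skipped.
Summing \eqref{eq:skip} over $m$, we obtain
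\[
pN/2\le8\,\E q+C\lambda^{3/2}\sqrt{N\,\E q},
\]
which proves the claim.
\end{proof}

\subsection{A single channel}

Write $x=(s,y,z)$ if $n=3$. If $n=2$, write $x=(s,y)$ and read $z$ as $0$.
Given a path $\omega$, put
\[
\gamma(s):=\omega(\min\{s-2N,\,5N-s\}),\qquad u:=y-\gamma(s),\qquad \varrho:=\sqrt{u^2+z^2}.
\]
The function $\gamma$ is smooth, vanishes outside $[2N,5N]$, is constant on $[3N,4N]$, and
satisfies $|\gamma|\le N/100$. Fix the following smooth functions.
\begin{itemize}
\item A \emph{profile} $b$, with $b=1$ on $[0,\frac12]$, $b'<0$ on $(\frac12,1)$, and $b=0$ on
$[1,\infty)$.
\item A \emph{depth} $A\ge0$ supported in $[-2,4N]$, with $A'\le2/N$ everywhere, $A'\ge0$ on
$[-2,-1]$, and $A'=2/N$ on $[-1,3N]$. It and its first three derivatives are bounded by $C$.
\item A \emph{cutoff} $\chi(s,y)\in[0,1]$ supported in $[N,6N]\times[-\frac N{10},\frac N{10}]$
and equal to $1$ on $[\frac{3N}2,\frac{11N}2]\times[-\frac N{20},\frac N{20}]$.
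Its first three derivatives are bounded by $C/N$.
\end{itemize}

We also need a \emph{corrugation} $P$, which keeps the surroundings of the channel from being
flat. If $n=3$, let $P=P(z)$ be smooth, equal to $z^2$ for $|z|\le3$ and to $0$ for $|z|\ge4$.
If $n=2$, let
\[
P:=P_0(u)+P_1(u)\cos(s-y),
\]
with fixed smooth functions $P_0,P_1$ chosen as follows.
We take $P_1=0$ for $|u|\le3$ and $P_1=1$ for $|u|\ge4$.
We take $P_0$ supported in $[-5,5]$, with $P_0'<0$ on $(-2,0)$ and $P_0'>0$ on
$(-5,-2)\cup(0,5)$. We also require $P_0''\ne0$ at $-2$ and $0$, and $P_0'>|P_1'|$ for
$3\le|u|\le4$. Such a $P_0$ exists, since the negative part of $P_0'$ can be chosen to balance
the positive part. Its bank at $u=-2$ lets the channel cross the furrows of the cosine without
creating stationary points.

Choose a constant $\beta>0$ with $\beta|P|\,\|\nabla\chi\|\le1/(16N)$, and define
\[
h_\omega(x):=-A(s)\,b(\varrho)+\beta\chi P,\qquad \kappa(x):=\sqrt{1+\|x\|^2}.
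\]
The function $h_\omega$ is supported in
\[
K:=\{-2\le s\le4N,\ \varrho\le1\}\cup\{N\le s\le6N,\ |y|\le N/10,\ |z|\le4\}.
\]
It does not depend on $\omega$ outside the \emph{zone}
$\{2N\le s\le5N,\ |y|\le N/50,\ |z|\le1\}$.
Its \emph{target} is the set $\{3N\le s\le4N,\ \varrho\le1\}$.
A \emph{forward vector} is a vector whose $s$-component is $1$, whose $y$-component lies in
$[-1,1]$, and whose $z$-component is $0$.

\begin{lemma}[Properties of a channel]\label{lem:channel}
The following hold for every path $\omega$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The first three derivatives of $h_\omega$ are bounded by $C$.
Within distance $2$ of the zone, $\|\nabla h_\omega\|+\|\nabla^2h_\omega\|\ge c$.
\item At each point there is a forward vector $e$ with $\partial_eh_\omega\ge-17/(8N)$.
\item Outside the target, $\|\nabla(h_\omega+\kappa/N)\|\ge c/N$.
\end{enumerate}
\end{lemma}

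\begin{proof}
(a) The upper bounds follow from the definitions. Near the zone, $\chi=1$.
If $n=3$, both terms of $\partial_zh_\omega$ have the sign of $z$, so
$|\partial_zh_\omega|\ge2\beta|z|$ and $\partial_z^2h_\omega\ge2\beta$ at $z=0$.
The bound on third derivatives completes this case.

Let $n=2$. For $|u|\le3$ we have $|\partial_yh_\omega|\ge\beta|P_0'(u)|$, and
$\partial_y^2h_\omega=\beta P_0''(u)$ near the two zeros of $P_0'$.
For $3\le|u|\le4$, the derivative along $(1,1)$ is
$\beta(1-\gamma')(P_0'+P_1'\cos(s-y))\ge c$.
For $|u|\ge4$, the restriction of $h_\omega$ to a curve of constant $u$ is
$\beta\cos(s-\gamma(s)-u)$ plus a constant. Its first two derivatives in $s$ cannot both be
small, and both are bounded by $C(\|\nabla h_\omega\|+\|\nabla^2h_\omega\|)$.

\smallskip
(b) Let $e=(1,1)$ if $n=2$ and $|u|\ge3$. Otherwise let $e$ have $y$-component $\gamma'(s)$, so
that $\partial_eu=0$. Then $\partial_eP\ge0$, with equality when $\varrho\le1$. Hence
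\begin{equation}\label{eq:forward}
\partial_eh_\omega=-A'b+\beta\chi\,\partial_eP+\beta P\,\partial_e\chi,
\qquad |\beta P\,\partial_e\chi|\le\frac1{8N},
\end{equation}
and (b) follows.

\smallskip
(c) Let $H=h_\omega+\kappa/N$. The set $K$ contains the unit ball, so the claim holds outside
$K$. Below, $\partial_\varrho$ is the radial derivative in $(u,z)$ at fixed $s$.

Let $x\in K$ with $s\le10$. Here $\gamma=\chi=0$.
If $\varrho\ge\frac12$, then $\partial_\varrho H\ge\varrho/(N\kappa)\ge c/N$.
If $\varrho\le\frac12$, then $N\partial_sH=s/\kappa-NA'\le-\frac12$, both for $s\ge-1$ and for
$s\le-1$.

Let $x\in K$ with $s\ge10$. Then $|y|\le s/10$ and $|z|\le4$, so $\partial_e\kappa\ge\frac34$.
If $\varrho\ge1$ or $s\ge4N$, then \eqref{eq:forward} gives $N\partial_eH\ge\frac58$.
Outside the target, the remaining case is $\varrho\le1$ and $s\le3N$.
There $\partial_e\kappa\le\frac98$, and
\[
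\tfrac58-2b\le N\partial_eH\le\tfrac54-2b.
\]
This suffices unless $\frac14\le b\le\frac34$. In that range, $-Ab'\ge cs/N$.
The other terms of $\partial_\varrho H$ are nonnegative when $s\le N$, and their sum is at least
$-C/N$ when $s\ge N$. Thus $\partial_\varrho H\ge c/N$.
\end{proof}

\subsection{Switching between channels}\label{sec:switch}

Lemma~\ref{lem:channel} gives a channel two states.
A cone centered at its entrance activates it, and a forward slope of $3/N$ removes all of its
stationary points. We now pack $N$ channels and switch between them cheaply. Put
\[
\Lambda:=N^{3/2}\quad(n=2),\qquad \Lambda:=N\quad(n=3).
\]

\begin{lemma}[Switching with small variation]\label{lem:switch}
There are a cube $\Q$ of diameter at most $C\Lambda$, points $o_j\in\mathbb Z^n$, and smooth
functions $\phi_j$, for $j=1,\ldots,N$, with the following properties.
For arbitrary paths $\omega_j$, put $h:=\sum_jh_{\omega_j}(\cdot-o_j)$.
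\begin{enumerate}[label=\textup{(\alph*)}]
\item The translated sets $K$ are at distance at least $2$ from each other, and lie in $\Q$ at
distance at least $N$ from its boundary.
\item Outside the $j$th target, $\|\nabla(h+\phi_j)\|\ge c/N$.
\item On $\Q$, the first two derivatives of $\phi_j$ are bounded by $C$.
Within distance $2$ of any zone, $\|\nabla\phi_j\|\le C\lambda/N$.
Within distance $1$ of a face of $\Q$, the derivative of $\phi_j$ along the outward normal of
that face is nonnegative.
\item $\sum_{j<N}\sup_\Q\|\nabla\phi_{j+1}-\nabla\phi_j\|\le C\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{The plane.}
Place the points $o_j$ on a $\sqrt N\times\sqrt N$ grid of spacing $10^4N$.
Let $\Q$ be the smallest square containing the discs of radius $101N$ around them.
Fix smooth functions $R,J$ with $R'>0$, such that $(R(a),J(a))=(5a,1)$ for $a\le7$ and
$(R(a),J(a))=(a,0)$ for $a\ge100$.

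Define a diffeomorphism $S_j$ as follows.
For $i\ne j$, let $\vartheta_{ij}\in[-\pi,\pi]$ be the argument of $o_i-o_j$.
On the disc of radius $100N$ around $o_i$, in polar coordinates, $S_j$ is
\[
(a,\vartheta)\mapsto\bigl(NR(a/N),\ \vartheta+\vartheta_{ij}J(a/N)\bigr).
\]
Elsewhere it is the identity. The norms of $DS_j$, $(DS_j)^{-1}$ and $D^2S_j$ are at most $C$.
Put
\[
\phi_j(x):=\kappa(S_j(x)-o_j)/N.
\]
Then $\|\nabla\phi_j\|\le C/N$ everywhere, and (a), (c) and (d) follow.

For (b), on the $j$th channel apply Lemma~\ref{lem:channel}(c).
Away from all channels, $\|\nabla\phi_j\|\ge c/N$.
The $i$th channel, for $i\ne j$, lies within distance $7N$ of $o_i$.
There $N\nabla\phi_j/5$ is within $0.01$ of $(1,0)$.
Hence $\partial_e\phi_j\ge3/N$ for all forward vectors $e$, and Lemma~\ref{lem:channel}(b)
applies.

\step{Three dimensions.}
Index the channels by $j=0,\ldots,N-1$ for now.
Let $o_j=(0,0,10j)$ and $\Q=[-20N,20N]^3$, so that (a) holds.
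For $i=-1,\ldots,N$ define
\begin{equation}\label{eq:counter}
W_j(i):=\sum_{k=1}^{\lambda+1}\Bigl(1-\cos\frac{2\pi(i-j)}{2^k}\Bigr).
\end{equation}
Then $W_j(j)=0$. If $i\ne j$, the least $k$ with $2^k\nmid i-j$ contributes $2$, so
$2\le W_j(i)\le C\lambda$. Also $|W_j(i+1)-W_j(i)|\le2\pi$.

Let $\psi_j(z)=W_j(i)$ for $|z-10i|\le4$. Interpolate between consecutive slabs using a rescaled
copy of $\sigma$, and extend by constants beyond the first and last slabs.
For a small constant $c_1$, fix a smooth convex function $\alpha$ with $\alpha=0$ for $s\le-3$
and $\alpha'=3$ for $s\ge-3+c_1$. Put
\[
\phi_j(x):=\bigl(\kappa(x-o_j)+\psi_j(z)\alpha(s)\bigr)/N.
\]
Since $|\psi_j'|,|\psi_j''|\le C$, $\alpha\le CN$ on $\Q$, and $\psi_j'=0$ near the zones,
(c) holds. For (b), distinguish three regions.
\begin{itemize}
\item If $|z-10j|\le4$, then $\psi_j=0$ and Lemma~\ref{lem:channel}(c) applies.
\item If $4<|z-10j|<6$, then $h=0$ and $(z-10j)\psi_j'\ge0$.
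For $s\notin[-3,0]$, the derivative of $\phi_j$ in the direction of $x-o_j$ is at least $c/N$.
For $s\in[-3,0]$, the same holds in the direction of $(0,y,z-10j)$.
\item If $|z-10j|\ge6$, then $\psi_j\ge2$.
For $s\ge-3+c_1$ we have $N\partial_e\phi_j\ge6-\sqrt2>3$ for all forward $e$, and
Lemma~\ref{lem:channel}(b) applies.
For $s\le-3$, only the cone is present.
In between, $h=0$, the $(y,z)$-gradient of $\kappa(x-o_j)$ has norm at least $0.8$, and
$|\psi_j'\alpha|\le Cc_1\le0.4$.
\end{itemize}

It remains to order the channels.
The $k$th terms of $W_j$ and $W_{j'}$ coincide when $2^k\mid j-j'$.
Otherwise their difference has increments in $i$ of size at most $4\pi2^{-k}$. Therefore
\[
\sup_\Q\|\nabla\phi_j-\nabla\phi_{j'}\|\le\frac{C\lambda}N
+C\sum_{k\le\lambda+1:\ 2^k\nmid j-j'}2^{-k}.
\]
List the indices in bit-reversed (van der Corput) order.
Each residue class modulo $2^k$ then forms a consecutive block, so fewer than $2^k$ switches
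contribute the $k$th term. Summing gives (d).
\end{proof}

\subsection{Making exploration costly}\label{sec:rough}

Lemma~\ref{lem:search} counts tests, whereas regret sums gradient norms.
To connect the two, we randomly displace the set where $\nabla h$ is small, at every scale.
A point played at distance $\rho$ from all earlier points will then have an expected gradient
norm of at least about $\rho/\lambda$.

Fix a small constant $\rho_0\le1/20$. The \emph{scales} are the numbers
$\rho=2^{-k}\rho_0\ge\lambda/N$ with $k=0,1,\ldots$.
For each scale $\rho$ and each $a\in\rho\mathbb Z^n\cap\Q$, draw $\xi_{\rho,a}$ independently
and uniformly from the signed coordinate vectors $\{\pm e_1,\ldots,\pm e_n\}$.
Call $(\rho,a)$ \emph{eligible} if $a$ is within distance $3/2$ of a zone and
$\|\nabla h(a)\|\le C_1\rho$, where $C_1-1$ is a uniform bound on $\|\nabla^2h\|$.
Let $B$ be a smooth bump that equals $1$ on the unit ball and is supported in the ball of
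radius $2$. Define
\[
\Psi(x):=x+\mu\sum_{(\rho,a)\text{ eligible}}\rho\,B\Bigl(\frac{x-a}\rho\Bigr)\xi_{\rho,a},
\qquad \mu:=\frac{c_2}\lambda.
\]
There are at most $\lambda$ scales, and the bumps of one scale have bounded overlap.
We can thus choose $c_2$ so that $\|D\Psi-I\|\le\rho_0$ and $\|\Psi(x)-x\|\le1/8$, even after
deleting any terms of the sum.
In particular, $\Psi$ is a diffeomorphism, equal to the identity at distance more than $2$ from
the zones. The hard losses are
\[
H_j:=(h+\phi_j)\circ\Psi^{-1},\qquad j=1,\ldots,N.
\]

The norm of $\nabla H_j(\Psi(x))$ is within a factor $2$ of the norm of $\nabla(h+\phi_j)(x)$.
Moreover, $\|\nabla^2H_j\|\le C$ on $\Q$.
To see this, let $\rho$ be the smallest scale of an eligible bump whose support contains $x$,
if there is one. Then $\|D^2\Psi(x)\|\le C/\rho$, while $\|\nabla(h+\phi_j)(x)\|\le C\rho$ by
eligibility and Lemma~\ref{lem:switch}(c). The chain rule gives the bound.

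\begin{lemma}[Regret controls exploration]\label{lem:rough}
Fix the paths and indices $j_1,\ldots,j_\tau$.
Suppose a deterministic learner plays $x_1,\ldots,x_\tau\in\Q$ and observes the value and all
derivatives of $H_{j_t}$ at $x_t$.
Let $q$ be the number of unit lattice cubes that contain a played point within distance $1/2$
of a zone. Then, with expectation over $\xi$,
\[
\E\sum_{t\le\tau}\|\nabla H_{j_t}(x_t)\|\ge\frac c\lambda\,\E q-\frac{C\lambda\tau}N.
\]
\end{lemma}

\begin{proof}
Put $\hat x_t=\Psi^{-1}(x_t)$ and $\delta_t=\min\{\frac12,\min_{i<t}\|x_t-x_i\|\}$.
Call round $t$ \emph{near} if $x_t$ is within distance $1$ of a zone.

\step{Step 1: Distances count cubes.}
Choose one qualifying point in each of the $q$ cubes, and consider the ball of radius $1/2$
around it. Starting from that point, repeatedly move to the nearest earlier played point.
The chain either leaves the ball or reaches a point of the ball with $\delta_t=\frac12$.
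In both cases, the values $\delta_t$ of the points in the ball sum to at least $\frac12$.
The balls have bounded overlap, so
\begin{equation}\label{eq:forest}
\sum_{t\text{ near}}\delta_t\ge cq.
\end{equation}

\step{Step 2: A fresh bump.}
After round $i$, also reveal $\hat x_i$ and all $\xi_{\rho,a}$ with $\|a-\hat x_i\|\le2\rho$.
Changing unrevealed variables leaves $\Psi$ unchanged near every revealed $\hat x_i$.
By injectivity and induction on $i$, it leaves the whole history unchanged.
Given the history before round $t$, the unrevealed variables are therefore still independent
and uniform, and $x_t$ and $\delta_t$ are determined.

Suppose that $t$ is near and $\rho_0\delta_t\ge2\lambda/N$.
Take the scale $\rho\in(\rho_0\delta_t/2,\rho_0\delta_t]$, and condition on the variables of all
other scales. Let $x^0$ be the preimage of $x_t$ under $\Psi$ with scale $\rho$ deleted, and let
$a$ be a nearest point of $\rho\mathbb Z^n$ to $x^0$.
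For all values of the remaining variables, $\|\hat x_t-x^0\|\le C\mu\rho\le\rho/10$, so
$\|\hat x_t-a\|\le\rho$.
For $i<t$ we have $\|\hat x_t-\hat x_i\|\ge\delta_t/2\ge10\rho$.
Hence $\xi_{\rho,a}$ is unrevealed. Condition on all the other variables as well.

\step{Step 3: The expected gradient.}
If $\|\nabla h(a)\|>C_1\rho$, then $\|\nabla h(\hat x_t)\|\ge\rho$.
Otherwise $(\rho,a)$ is eligible. Since $\rho_0$ is small, Lemma~\ref{lem:channel}(a) then gives
an index $k$ with $\|\nabla^2h(a)e_k\|\ge c$.
Let $\hat x^\pm$ be the values of $\hat x_t$ for $\xi_{\rho,a}=\pm e_k$.
The bump equals $1$ at both points, so
\[
\|\hat x^+-\hat x^-+2\mu\rho e_k\|\le\rho_0\|\hat x^+-\hat x^-\|\le4\rho_0\mu\rho.
\]
The third derivatives of $h$ are bounded, and therefore
$\|\nabla h(\hat x^+)-\nabla h(\hat x^-)\|\ge(c-C\rho_0)\mu\rho$, with $c,C$ independent of
$\rho_0$. Each of the two values has probability $1/(2n)$.
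For small $\rho_0$, the conditional mean of $\|\nabla h(\hat x_t)\|$ is thus at least
$c\mu\delta_t$.

Now use Lemma~\ref{lem:switch}(c). For every near round, including those with
$\rho_0\delta_t<2\lambda/N$, the conditional mean of $\|\nabla H_{j_t}(x_t)\|$ is at least
$c\mu\delta_t-C\lambda/N$. Sum over $t$ and apply \eqref{eq:forest}.
\end{proof}

\subsection{The regret lower bound}

\begin{theorem}[Lower bound in fixed dimension]\label{thm:lower}
Let $n\ge2$, $T\ge T_0$ and $1\le V\le T$.
There are a box $\C\subset\R^n$, with $g=\delta_\C$, and a distribution over sequences of
$C^\infty$ losses satisfying the standing assumptions and $\mathcal V(T)\le V$, such that every
randomized algorithm has
\[
\E\Reg(T)\ge
\begin{cases}
c\,T^{4/9}V^{5/9}/\log^4T,&n=2,\\[2pt]
c\,\sqrt{TV}/\log^3T,&n\ge3.
\end{cases}
\]
This holds even if the algorithm observes all derivatives of $f_t$ at $x_t$.
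\end{theorem}

\begin{proof}
We treat $n\in\{2,3\}$ on a cube of diameter $1/2$. Larger dimensions follow by adding unused
coordinates. Fix the random seed of the learner.

Put $\ell=\lfloor c_3N^2/\lambda^5\rfloor$ for a small constant $c_3$.
A \emph{batch} consists of $N$ phases of $\ell$ rounds each.
For each batch, draw independent paths $\omega_1,\ldots,\omega_N$ from \eqref{eq:path} and fresh
variables $\xi$. Present $H_j$ in phase $j$.

\step{Step 1: Reduction to tests.}
Condition on the earlier batches.
Let $p_j$ be the probability that $\Psi^{-1}(x_t)$ lies in the $j$th target in some round of the
batch. Let $q_j$ count the cubes of Lemma~\ref{lem:rough} that belong to the $j$th zone.

Fix $\xi$ and all paths other than $\omega_j$.
The answer at a played point $x$ is determined by the restriction of $h$ to the ball of radius
$1/2$ around $x$. Indeed, this restriction determines $\Psi$ on the ball of radius $1/4$, whose
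interior contains $\Psi^{-1}(x)$.
In particular, the answer does not depend on $\omega_j$ unless $x$ is within distance $1/2$ of
the $j$th zone.

When such a point falls in a new unit cube, let $(s_0,y_0)$ be the first two coordinates of the
lowest corner of that cube, relative to $o_j$.
Make the test $(k,y_0)$, where $k$ is the projection of $\min\{s_0-2N,5N-s_0\}$ onto $[0,N]$.
After a miss, $|u|>5$ on the $1/2$-neighborhood of the cube, and there $h$ is given by a formula
that does not involve $\omega_j$. After a hit, the revealed part of $\omega_j$ determines $h$ on
that neighborhood. So $q_j$ tests simulate the learner.
Reaching the target produces a hit with $k\ge N-2$.
Lemma~\ref{lem:search} and Jensen's inequality give $\E q_j\ge cp_j^2N/\lambda^3$.

\step{Step 2: The cost of a batch.}
Let $G$ be the sum of the gradient norms at the points played in the batch.
If the $j$th target is never reached, phase $j$ contributes at least $c\ell/N$ by
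Lemma~\ref{lem:switch}(b). Hence $\E G\ge c\ell$ when $\sum_jp_j\le N/2$.
Otherwise $\sum_jp_j^2\ge N/4$, and Step~1 and Lemma~\ref{lem:rough} give
\[
\E G\ge cN^2/\lambda^4-C\lambda\ell\ge\ell,
\]
provided $c_3$ is small. In both cases $\E G\ge c\ell$.
By Lemma~\ref{lem:switch}(d), the gradient variation of a batch, including the transition to the
next batch, is at most $C\lambda$.

\step{Step 3: Rescaling.}
Let $\Delta\le C\Lambda$ be twice the diameter of $\Q$, and let $C_2$ bound the first two
derivatives of every $H_j$. Note that $\Delta\ge\Lambda$.
On $\C=\Q/\Delta$ use the losses $H_j(\Delta x)/(C_2\Delta^2)$, each shifted by a deterministic
constant so that it vanishes at a fixed corner. They satisfy the standing assumptions.

In the coordinates of $\Q$, a gradient step has length at most $1/2$.
By Lemma~\ref{lem:switch}(a,c) it never leaves the cube, so the residual equals the gradient.
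Play as many full batches as fit in $T$ rounds, and then repeat the last loss.
If $N\ell\le T$, Step~2 gives
\[
\mathcal V(T)\le\frac{C_3T\lambda^6}{N^3\Lambda},\qquad \E\Reg(T)\ge\frac{cT}{N\Lambda}.
\]
Choose the least sufficiently large power $N$ of $4$ for which the first bound is at most $V$.
Then $N^3\Lambda\le C(T/V)\log^6T$. Since $\Lambda\ge N$, this also gives $N\ell\le N^3\le T$ for
$T\ge T_0$.
Finally, $N\Lambda=(N^3\Lambda)^{5/9}$ if $n=2$, and $N\Lambda=(N^3\Lambda)^{1/2}$ if $n=3$.
Substituting proves the theorem.
\end{proof}

\section{Methods and Guarantees}

\subsection{The Proximal-Gradient Method}

We first recall the argument of \cite[Theorem~3.3]{H26}.
For the update $x_{t+1}=\T(x_t;\nabla f_t(x_t))$, Lemma~\ref{lem:prox}(d) gives
\begin{equation}\label{eq:pg}
\frac38\sum_{t=1}^T\|\mathcal P(x_t;\nabla f_t(x_t))\|^2
\le F_1(x_1)-F_T(x_{T+1})+\mathcal V(T)\le3+V.
\end{equation}

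\begin{corollary}[Optimality for $n\ge3$]
The bounds \eqref{eq:main3} hold. More generally, for $n\ge3$ and $1\le p\le2$, the minimax
expected sum of the $p$th powers of the residual norms is $T^{1-p/2}V^{p/2}$, up to logarithmic
factors. The proximal-gradient method attains it.
\end{corollary}

\begin{proof}
Apply H\"older's inequality to \eqref{eq:pg}, and Jensen's inequality to
Theorem~\ref{thm:lower}.
\end{proof}

\subsection{A Multiscale Method in the Plane}

Let $n=2$, and translate so that $0\in\C$.
In \eqref{eq:pg}, each unit of variation can fuel a unit of descent, because the iterates may
travel a distance of order one. Iterates confined to a ball of radius $r$ receive only an
$r$-fraction of that amount.
We therefore stop each descent after it has moved a distance of about $r$, and restart from a
point that is nearly lowest among the surrounding grid lines.
To find such points, we maintain differences of loss values at all scales.
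Short differences are numerous but drift slowly, so they can be measured rarely.

Let $r\le1$ be a power of two, and put $w:=r^3$ and $\varepsilon:=r^5$, so that
$w^2=\varepsilon r$. The \emph{skeleton}
\[
S:=\C\cap\bigl((r\mathbb Z\times\R)\cup(\R\times r\mathbb Z)\bigr)
\]
is a union of at most $C/r$ segments, each of length at most $1$.
Every measurement below is made by playing the point, and is charged to the regret.

\paragraph{Survey.}
While some $y\in S$ is uncovered, play $y$ and call it a \emph{node}.
Record the observed gradient $a_y$, the point $y^+=\T(y;a_y)$, and $d_y=\|y^+-y\|$.
The \emph{weight} $\Gamma_y\in[w,1]$ is the least power of two that is at least $\max\{w,d_y\}$.
Declare the closed ball of radius $\Gamma_y/10$ around $y$ covered.
Nodes of equal weight $\Gamma$ are $\Gamma/10$-separated, so there are at most $C/(r\Gamma)$ of
them.

\paragraph{Edges and chains.}
For each power of two $s\in[w,1]$, partition the plane into half-open dyadic squares of side $s$.
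In each square that contains a node, fix a node of least weight.
Let $\pi_s(y)$ be the node fixed in the square containing $y$.
Let $Y_s$ consist of these fixed nodes and all nodes of weight $s$, and put $Y_{w/2}=\emptyset$.

For powers of two with $w\le\Gamma\le s\le\max\{r,\Gamma\}\le1$, the \emph{class} $(\Gamma,s)$
consists of all ordered pairs of points of $Y_s\cup Y_{s/2}$ that have weights at most $\Gamma$
and distance at most $8s$. Its members are called \emph{edges}.
Each square of side $s$ contains at most $C$ points of $Y_s\cup Y_{s/2}$, and at most $C/(rs)$
such squares meet $S$. A class thus has at most $Q_s:=C_4/(rs)$ edges, for an integer constant
$C_4\ge1$.

For two nodes $y,y'$, put $\Gamma^*=\max\{\Gamma_y,\Gamma_{y'}\}$ and $s^*=\max\{r,\Gamma^*\}$.
They are \emph{neighbors} if $\|y-y'\|\le5s^*$. Neighbors are joined by the chain
\[
y,\ \pi_{\Gamma_y}(y),\ \pi_{2\Gamma_y}(y),\ \ldots,\ \pi_{s^*}(y),\
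\pi_{s^*}(y'),\ \ldots,\ \pi_{\Gamma_{y'}}(y'),\ y'.
\]
A link whose largest scale is $s$ is an edge of class $(\min\{s,\Gamma^*\},s)$.
The chain has at most $C\log(2/r)$ links.

\paragraph{Refresh.}
To refresh a nonempty class $(\Gamma,s)$, list its edges and pad the list with repeats to length
$Q_s$. A \emph{sweep} visits the list in a fresh uniformly random order.
For each entry $(p,q)$ it plays $p$ and $q$ in consecutive rounds and records
$f_t(p)-f_{t+1}(q)$. Records from padding entries are ignored.
Perform $2\lceil20\log T\rceil+1$ sweeps, and store the median record of each edge.

If the gradient observed at a node $y$ ever differs from $a_y$ by more than $w$, the refresh
stops and raises an \emph{alarm}.

\paragraph{Selection.}
For a loss $f$ and a node $y$, let
\begin{equation}\label{eq:U}
U(y):=f(y)+\langle a_y,y^+-y\rangle+g(y^+)+d_y^2.
\end{equation}
Only the first term is unknown to the learner.
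For neighbors $y,y'$, let $\widehat U(y,y')$ be the estimate of $U(y)-U(y')$ obtained by
replacing $f(y)-f(y')$ with the sum of the stored medians along their chain. Define
\[
\operatorname{score}(y):=\max_{y'\text{ neighbor of }y}
\Bigl\{\widehat U(y,y')-\tfrac1{20}\bigl(\Gamma_y^2+\Gamma_{y'}^2\bigr)\Bigr\}.
\]

\paragraph{Descent.}
A descent from a node $y$ starts at $y^+$.
In round $t$, play the current point $x_t$ and compute $x_t^+=\T(x_t;\nabla f_t(x_t))$ and
$d_t=\|x_t^+-x_t\|$.
If $d_t\le\varepsilon$, stay at $x_t$. Otherwise move along the segment to $x_t^+$.
The descent ends, possibly in mid-segment, when this polygonal path first meets a point $z\in S$
with $\|z-y^+\|\ge r$.
A grid cell has diameter $\sqrt2r$, so the path stays within distance $3r$ of $y^+$.

Let $\alpha_t\in[0,1]$ be the fraction of the segment traveled in round $t$, and put
\[
D:=\frac1r\sum_t\alpha_td_t^2.
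\]
A completed descent travels a length of at least $r$, and therefore has $D\ge\varepsilon$.

\medskip
The learner cannot observe the variation. It uses the running sum $\Theta$ of the quantities $D$
as a substitute, which we call the \emph{clock}.
The \emph{age} of a survey or refresh is the increase in $\Theta$ since it was made.

\begin{algorithm}[ht]
\caption{Multiscale Skeleton Method}\label{alg:main}
\KwIn{horizon $T$ and a power of two $r\le1$.}
$\Theta\leftarrow0$\;
\For{\textup{epoch} $i=1,2,\ldots$, \textup{stopping after round} $T$}{
If there is no survey, or its age is at least $w$, run a survey and discard all
medians\label{line:survey}\;
Refresh each class $(\Gamma,s)$ whose medians are missing or have age at least $\Gamma^2/s$.
On an alarm, discard the survey and return to line~\ref{line:survey}\;
Choose a node $y$ of least score\;
Run a descent from $y$, and set $\Theta\leftarrow\Theta+D$\;
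}
\end{algorithm}

\subsection{Analysis of the Multiscale Method}

From now on, $r$ is the largest power of two not exceeding $(V/T)^{1/9}$.
Let $\Theta_i$ be the clock at the start of epoch $i$.
Let $V_{j,i}$ be the sum of $v_t$ over the rounds of epochs $j,\ldots,i$.

\begin{lemma}[Accuracy of the medians]\label{lem:median}
With probability at least $1-1/T$, the following holds throughout the run.
If an edge $(p,q)$ of class $(\Gamma,s)$ was last refreshed in epoch $j$, and the descent of
epoch $i\ge j$ begins in round $\tau$, then its stored median is within $12sV_{j,i}$ of
$f_\tau(p)-f_\tau(q)$.
\end{lemma}

\begin{proof}
Condition on the history at the start of a refresh.
The rounds scheduled for each sweep are then fixed, and so are the numbers $v_t$.
The slot of a given edge is uniform among the $Q_s$ slots of a sweep.
By Markov's inequality, with probability at least $3/4$ the first round $t$ of that slot has $v_t$
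at most $4/Q_s$ times the variation of the sweep. In that case $v_t\le4sV_{j,i}$, and the record
differs from $f_\tau(p)-f_\tau(q)$ by at most
\[
v_t+\|p-q\|\,V_{j,i}\le12sV_{j,i}.
\]
The sweeps are independent. By Hoeffding's inequality, a majority of the records have this
accuracy, except with probability at most $T^{-5}$.
Take a union bound over at most $T$ refreshes, each with at most $Cr^{-4}\le CT$ edges.
\end{proof}

The next lemma is the core of the analysis. It shows that the clock can run ahead of the true
variation by at most a logarithmic factor.

\begin{lemma}[The clock is bounded by the variation]\label{lem:clock}
On the event of Lemma~\ref{lem:median}, the final clock, including the contribution of an
unfinished last descent, is at most $CV\log T$.
\end{lemma}

\begin{proof}
Consider the descent of epoch $i$. Let $y$ be its node, $\tau$ its first round, $z$ its final
point, and $D$ its clock increment. Put $F=F_\tau$, and take $f=f_\tau$ in \eqref{eq:U}.
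Let $\delta$ be the largest value of $\|\nabla f_\tau(y')-a_{y'}\|$ over all nodes $y'$.

\step{Step 1: A bound for every descent.}
The functions $F_t-F_t(y^+)$ change by at most $3rv_t$ per round on the feasible points within
distance $3r$ of $y^+$. Summing Lemma~\ref{lem:prox}(d) along the path therefore gives
\begin{equation}\label{eq:energy}
\tfrac32rD\le F(y^+)-F(z)+6rV_{i,i}.
\end{equation}
By Lemma~\ref{lem:prox}(c), $F(y^+)-F(z)\le3r(3\Gamma_y+\delta)+\frac92r^2$. Hence
\begin{equation}\label{eq:crude}
D\le6\Gamma_y+2\delta+3r+4V_{i,i}.
\end{equation}
Since $\delta\le V$, an unfinished last descent has $D\le CV$.

\step{Step 2: Reduction to a claim about one epoch.}
Put $\theta=c_5/\log T$ for a small consta $c_5$.
We claim that for every completed epoch $i$ there is $j\le i$ with
\begin{equation}\label{eq:heavy}
V_{j,i}\ge\theta\,(\Theta_{i+1}-\Theta_j).
\end{equation}
Given the claim, start from the last completed epoch and work backward.
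This partitions the completed epochs into intervals that satisfy \eqref{eq:heavy}.
Their total clock increment is thus at most $V/\theta$, which proves the lemma.

Suppose that the claim fails for a completed epoch $i$.
By the limits on ages in Algorithm~\ref{alg:main},
\[
V_{i,i}\le\theta D,\qquad \delta\le\theta(w+D),
\]
and each median of class $(\Gamma,s)$ has error at most $12\theta(\Gamma^2+sD)$.
Put $Z:=rD+D^2$. Since $s\le\max\{r,\Gamma\}$, we have $sD\le\Gamma^2+Z$.
Summing along chains, all neighbors $p,q$ satisfy
\begin{equation}\label{eq:err}
\bigl|\widehat U(p,q)-(U(p)-U(q))\bigr|\le\nu\,(\Gamma_p^2+\Gamma_q^2+Z).
\end{equation}
Here $\nu=Cc_5\ge2\theta$ can be made arbitrarily small.
Also, \eqref{eq:crude} now gives $D\le C(\Gamma_y+r)$, and hence
\begin{equation}\label{eq:Z}
Z\le C(\Gamma_y^2+rD).
\end{equation}

\step{Step 3: The selected point is nearly lowest.}
By \eqref{eq:err}, a node that minimizes $U$ has score at most $\nu Z$. So does the selected
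node $y$.
The point $z\in S$ is covered by a node $y'$, that is, $\|z-y'\|\le\Gamma_{y'}/10$.
Since $\|y-y'\|\le\Gamma_y+3r+\Gamma_{y'}/10$, the two nodes are neighbors.
With $\Sigma:=\Gamma_y^2+\Gamma_{y'}^2$, another use of \eqref{eq:err} gives
\[
U(y)-U(y')\le\bigl(\tfrac1{20}+\nu\bigr)\Sigma+2\nu Z.
\]
Every node $p$ satisfies $d_p^2\ge(\Gamma_p^2-w^2)/4$. Lemma~\ref{lem:prox}(a,b) therefore gives
\[
F(y^+)\le U(y)-\frac{\Gamma_y^2}{10}+\frac{w^2}8+\delta\Gamma_y,\qquad
F(z)\ge U(y')+\frac{\Gamma_{y'}^2}{10}-\frac{w^2}8-\delta\Gamma_{y'}.
\]
Moreover, $\delta(\Gamma_y+\Gamma_{y'})\le2\theta(\Sigma+Z)$ and $w^2=\varepsilon r\le rD$.
Combining these bounds, and using \eqref{eq:Z} with $\nu$ small, we obtain
\[
F(y^+)-F(z)\le-\bigl(\tfrac1{20}-2\nu\bigr)\Sigma+3\nu Z+\tfrac14rD\le\tfrac12rD.
\]
Now \eqref{eq:energy} gives $\frac32rD\le(\frac12+6\theta)rD$.
This is impossible for small $\theta$, because $D\ge\varepsilon>0$.
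\end{proof}

\begin{theorem}[Local regret in the plane]\label{thm:upper}
Let $n=2$, $T\ge T_0$ and $1\le V\le T$, and suppose that $\mathcal V(T)\le V$.
For every regularizer satisfying the standing assumptions, Algorithm~\ref{alg:main} with the
above choice of $r$ satisfies
\[
\Reg(T)\le C\,T^{4/9}V^{5/9}\log^4T,
\]
both with probability at least $1-1/T$ and in expectation.
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:median}, and let $\Theta\le CV\log T$ be the final clock.

\step{Step 1: Descents.}
Rounds with $d_t\le\varepsilon$ cost at most $2\varepsilon T$ in total.
A round with a full step costs $2d_t\le2d_t^2/\varepsilon$, and these rounds cost at most
$2r\Theta/\varepsilon$ in total.

It remains to consider the last round $t$ of a completed descent.
If it is also the first round, then $\alpha_td_t\ge r$, so $d_t\le D$.
Otherwise $\|x_t-x_{t-1}\|\le d_{t-1}\le6r$, and \eqref{eq:nonexp} gives $d_t\le21r+v_{t-1}$.
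Both $D$ and $r$ are at most $rD/\varepsilon$. The descents therefore cost at most
\[
2\varepsilon T+Cr\Theta/\varepsilon+2V\le2r^5T+CVr^{-4}\log T.
\]

\step{Step 2: Surveys and refreshes.}
An alarm certifies a variation of more than $w$ since the start of the current survey.
There are thus at most $V/w$ alarms, and each alarm round costs at most $2$.
The number of surveys is at most $1+(\Theta+V)/w\le CV(\log T)/w$.
Each survey costs at most $\sum_y2\Gamma_y\le C(\log T)/r$.

In a refresh round without an alarm, the residual at a node $y$ has norm at most
$2d_y+w\le3\Gamma_y$. A refresh of class $(\Gamma,s)$ thus costs at most
\[
C\,\frac{\Gamma}{rs}\,\log T\le\frac{C\log T}r.
\]
There are at most $C\log^2T$ classes.
The surveys, together with the first refresh of each class after each survey, therefore cost at
most $CV(\log^4T)/(rw)$.
Class $(\Gamma,s)$ has at most $\Theta s/\Gamma^2$ other refreshes, and these cost at most
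$C\Theta(\log T)/(r\Gamma)$. Since $\Gamma\ge w$, their sum over all classes obeys the same bound.

\step{Step 3: Summation.}
Since $rw=r^4$, we have shown that
\[
\Reg(T)\le C\bigl(r^5T+Vr^{-4}\log^4T\bigr)\le C\,T^{4/9}V^{5/9}\log^4T.
\]
The regret never exceeds $2T$, so the exceptional event adds at most $2$ to the expectation.
\end{proof}

Theorems~\ref{thm:lower} and \ref{thm:upper} together prove \eqref{eq:main2}.

\section{Conclusion}

Up to logarithmic factors, the minimax stationarity regret under a gradient-variation budget is
$T^{4/9}V^{5/9}$ in the plane and $\sqrt{TV}$ in every higher dimension.
The polynomial gap between one oracle call per round and unrestricted oracle access is therefore
inherent for all $n\ge2$. From dimension three onward, the geometric speedups that are available
offline give no polynomial advantage over the proximal-gradient method.

We have not determined the exact logarithmic factors or the exponent on the line.
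The planar exponent for a learner that sees gradients but no values also remains open.
For that learner, Theorem~\ref{thm:lower} and \eqref{eq:pg} place the exponent of $T$ between
$4/9$ and $1/2$.

\end{document}
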